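# A Berry-Esseen Bound for Multivariate Studentized U-Statistics

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider an $\mathbb R^d$-valued U-statistic of any fixed degree, based on i.i.d. observations and Studentized by its jackknife covariance matrix. We prove that its normal approximation has error $O(n^{-\delta/2})$, $0<\delta\le1$, uniformly over closed convex sets. The assumptions are a nonsingular covariance and a finite $(2+\delta)$-th moment for the first projection, and a finite moment of order $(4+\delta)/3$ for the kernel. The dependence on these moments and on $d$ is explicit.

Keywords: Studentized U-statistics, jackknife, Berry-Esseen bound, convex sets.

## 1. Introduction and result

Take i.i.d. observations $X_1,\dots,X_n$ and a symmetric integrable kernel $h$ of degree $m<n$ with values in $\mathbb R^d$. Put

$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m}),\qquad S_n^2=(n-1)\sum_{i=1}^n(U^{(i)}-U_n)(U^{(i)}-U_n)^T,$$

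where $U^{(i)}$ is the U-statistic computed without $X_i$. Let $\theta=EU_n$ and let $S_n$ be the nonnegative definite root of $S_n^2$. The Studentized statistic is

$$T_n=\sqrt n\,S_n^{-1}(U_n-\theta),$$

with $T_n=0$ if $S_n$ is singular. For a class $\mathcal C$ of sets and the standard normal law $\Phi$ on $\mathbb R^d$, set

$$\Delta_n(\mathcal C)=\sup_{A\in\mathcal C}|P(T_n\in A)-\Phi(A)|.$$

The linear and nonlinear parts of the kernel are

$$g(x)=Eh(x,X_2,\dots,X_m)-\theta,\qquad \varphi=h(X_1,\dots,X_m)-\theta-\sum_{i=1}^mg(X_i).$$

For $d=1$, asymptotic normality goes back to Arvesen (1969). For $d=1$ and $m=2$, Callaert and Veraverbeke (1981) obtained the rate $n^{-1/2}$ from $4.5$ moments of $h$. Lin (1997) gave the rate $n^{-\delta/2}$ under $E|h|^{2+\delta}<\infty$; see also Wang, Jing and Zhao (2000) for $\delta=1$. Leung, Shao and Zhang (2023) covered real kernels of every degree with $E|h|^3<\infty$. For $m=2$ and $E|g|^3<\infty$, Bentkus, Jing and Zhou (2009) lowered the moment of the kernel to $5/3+\varepsilon$. The closest result to ours is due to Jing, Liu, Wang and Zhou (2026). For $d=1$ and $m=2$ they reached $5/3$, and showed that the exponents $3$ and $5/3$ cannot be lowered in a bound of order $n^{-1/2}$ that is uniform over distributions.

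For $d>1$, Götze (1987) and Cai, Yang and Zhang (2026) treated U-statistics with a nonrandom normalization. Liu, Shao, Shi and Xu (2026) gave uniform bounds for Hotelling's statistic, which corresponds to $m=1$ and centered balls. We show that the weak moment conditions of the real case are enough under matrix Studentization, in every dimension and for every degree.

**Theorem.** *Let $0<\delta\le1$, and suppose that $\Sigma=\operatorname{Cov}g(X_1)$ exists and is nonsingular. Let $\mathcal C$ be either the class of closed convex sets, with $\gamma=d^{1/4}$, or the class of closed Euclidean balls, with $\gamma=1$. Then, for all $n>m$,*

$$\Delta_n(\mathcal C)\le c_m\,\gamma\,n^{-\delta/2}\Big(E|\Sigma^{-1/2}g(X_1)|^{2+\delta}+d^{3/2}E|\Sigma^{-1/2}\varphi|^{(4+\delta)/3}\Big),\tag{1.1}$$

*where $c_m$ depends only on $m$. In particular, $\Delta_n(\mathcal C)=O(n^{-\delta/2})$ if $E|g|^{2+\delta}<\infty$ and $E|h|^{(4+\delta)/3}<\infty$.*

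The case $d=1$, $m=2$ contains Lin's theorem, and for $\delta=1$ it is the bound of Jing, Liu, Wang and Zhou. The kernel may have infinite variance, and the condition number of $\Sigma$ does not enter. Taking centered balls, we see that (1.1) with $\gamma=1$ bounds

$$\sup_x\big|P(|T_n|^2\le x)-P(\chi_d^2\le x)\big|,$$

the coverage error of the jackknife confidence ellipsoids for $\theta$. We do not claim that the powers of $d$ are optimal. For sums with known covariance, the factor $d^{1/4}$ of Bentkus (2003) has recently been removed (Ling 2026, Zhilova 2026).

The proof uses Lindeberg's replacement together with an induction, as in Bolthausen (1982) and Bentkus (2003). Replacement has also been used for Wasserstein bounds on self-normalized sums [18]. Our main device is to multiply the smoothing normal vector by a matrix martingale. One part of this martingale follows the Studentizing matrix. The other cancels the conditional covariance between the linear and nonlinear increments, in the spirit of the Kunita-Watanabe decomposition.

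## 2. Proof

Throughout,

$$p=\frac{4+\delta}3\in\Big(\frac43,\frac53\Big],\qquad p'=\frac p{p-1}\in\Big[\frac52,4\Big),\qquad q=\frac{16}{15}.$$

Constants implied by $\lesssim$ and $O(\cdot)$ depend at most on $m$. We write $|\cdot|$ for the Euclidean or Hilbert-Schmidt norm, $|\cdot|_{\rm tr}$ for the trace norm, and $\|\cdot\|_r$ for the $L^r$ norm. Derivatives are measured in the operator norm of multilinear forms. The vectors $Z,Z'$ are standard normal and independent of each other and of everything else.

We include the empty set in $\mathcal C$. The class is stable under translations, dilations, and passage to the closed outer and inner parallel sets $A^r$ and $A^{-r}$. We use two known facts. First,

$$\Phi(A^r\setminus A^{-r})\lesssim\gamma r,\qquad A\in\mathcal C,\ r>0.\tag{2.1}$$

This is due to Ball (1993) for convex sets and to Sazonov for balls; see Raič (2019, Section 1). Second, for nonempty $A\in\mathcal C$ and $\varepsilon>0$ there is a $C^1$ function $f=f_{A,\varepsilon}$ with

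$$1_A\le f\le1_{A^\varepsilon},\qquad|\nabla f|\le2/\varepsilon,\qquad|\nabla f(x)-\nabla f(y)|\le8|x-y|/\varepsilon^2,$$

whose level sets $\{f\ge u\}$, $0<u<1$, belong to $\mathcal C$ (Bentkus 2003; Raič 2019, Lemma 2.1).

Call two random vectors *$\eta$-close* if their laws differ by at most $\eta$ on $\mathcal C$. The expectations of a $[0,1]$-valued function with level sets in $\mathcal C$ then differ by at most $\eta$.

We begin with four lemmas.

**Lemma 1.** *Let $0<s,\varepsilon\le1$, $t=s\vee\varepsilon$ and $f=f_{A,\varepsilon}$. For $d\times d$ matrices with $|K|\le1/8$, put $H(y,K)=Ef(y+s(I_d+K)Z)$.*

*(i) For bounded measurable $F$, the first two derivatives of $(b,K)\mapsto EF(b+(I_d+K)Z)$ are $O(\sup|F|)$.*

*(ii) The derivatives of $H$ of order $i$ in $y$ and $j$ in $K$, $i+j\le2$, are $O(t^{-i})$.*

*(iii) There is a function $\omega:\mathbb R^d\to[0,1]$, not depending on $K$, such that*

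$$|\nabla_y^2H|\lesssim t^{-2}\omega(y),\qquad|\nabla_y^3H|\lesssim t^{-2}s^{-1}\omega(y).$$

*(iv) If $Y$ is $\eta$-close to $b+\sigma Z$, where $b$ is independent of $Z$ and $1/2\le\sigma^2\le1$, then $E\omega(Y)^2\lesssim\gamma t+\eta$.*

*Proof.* Write $Q=I_d+K$. Differentiate the logarithm of the normal density in a direction $(b_1,K_1)$ of its parameters, and evaluate at $b+QZ$. With $k=Q^{-1}K_1$ and $z=kZ+Q^{-1}b_1$, the first two derivatives are

$$Z\cdot z-\operatorname{tr}k,\qquad\operatorname{tr}k^2-|z|^2-2Z\cdot kz.$$

The second moment of the first and the absolute mean of the second are $O(|b_1|^2+|K_1|^2)$. This proves (i). Part (ii) follows by applying (i) to $f(y+s\,\cdot)$ if $s\ge\varepsilon$, and to $f$ and its first two directional derivatives if $s<\varepsilon$.

The eigenvalues $\lambda_i$ of $QQ^T$ satisfy $\sum(\lambda_i-1)^2\le1/9$. Hence the density $\ell$ of $QZ$ with respect to $\Phi$ satisfies

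$$E\ell(Z)^3=\prod_i\lambda_i^{-1}(3-2\lambda_i)^{-1/2}=\exp O\Big(\sum_i(\lambda_i-1)^2\Big)\lesssim1.$$

By Hölder's inequality,

$$\|F(QZ)\|_{4/3}\lesssim\|F(Z)\|_2.\tag{2.2}$$

If $s<\varepsilon$, take $\omega(y)^2=P(y+sZ\in A^\varepsilon\setminus A)$. Put two derivatives on $f$, whose Hessian vanishes a.e. outside $A^\varepsilon\setminus A$, and the third on the normal density. Then (2.2) gives (iii), and (2.1) gives (iv).

If $s\ge\varepsilon$, take $\omega(y)^2=\operatorname{Var}f(y+sZ)$. Put all derivatives on the density. The resulting Hermite polynomials are centered and bounded in $L^4$. So (iii) follows from (2.2) with $F=f(y+s\,\cdot)-Ef(y+sZ)$.

It remains to prove (iv) for $s\ge\varepsilon$. By convexity of the variance, it suffices to bound $E(\pi-\pi^2)(Y)$, where $\pi(y)=P(y+sZ\in B)$ and $B\in\mathcal C$. The function $\pi$ is continuous and log-concave by Prékopa's theorem. It is radial about the center when $B$ is a ball. Thus $\pi$ and $\pi^2$ have level sets in $\mathcal C$, and

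$$E(\pi-\pi^2)(Y)\le2\eta+\tfrac12E|1_B(b+\tau Z)-1_B(b+\tau Z_\alpha)|.$$

Here $\tau^2=\sigma^2+s^2$, $Z_\alpha=Z\cos\alpha+Z'\sin\alpha$ and $\cos\alpha=\sigma^2/\tau^2$, so that $\alpha\lesssim s$.

We use the rotation argument of Maurey and Pisier; compare Ledoux (1994). The vector $dZ_\alpha/d\alpha$ is standard normal and independent of $Z_\alpha$. Hence, with $f_{B,r}$ in place of $1_B$, the last expectation is at most $\alpha\tau E|\nabla f_{B,r}(b+\tau Z)|\lesssim\gamma s$. Let $r\downarrow0$. ∎

**Lemma 2.** *On a filtration $(\mathcal F_l)_{0\le l\le n}$, consider an adapted system*

$$Y_l=Y_{l-1}+(I_d+J_{l-1})\xi_l+e_l.$$

*Assume that $\xi_l$ is independent of $\mathcal F_{l-1}$ with mean zero and covariance $I_d/n$, that the $e_l$ are martingale differences, and that $J_l,G_l$ are matrix martingales with $|J_l|,|G_l|\le1/16$. Put $\kappa_l=|J_l-J_{l-1}|+|G_l-G_{l-1}|$. Suppose that, for every $l$, each of the quantities*

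$$\begin{gathered}
nE(|\xi_l|^3+|\xi_l|^7),\qquad nE(|e_l|^p+\kappa_l^p),\qquad E(|J_0|+|G_0|),\\
n\big\|E(\kappa_l|\xi_l|\mid\mathcal F_{l-1})\big\|_q,\qquad
\Big\|\,|nE(e_l\xi_l^T\mid\mathcal F_{l-1})-G_{l-1}|_{\rm tr}+|G_{l-1}|^2\Big\|_q
\end{gathered}\tag{2.3}$$

*is at most $L$. Then $Y_n$ is $O(\gamma L)$-close to $Y_0+Z$.*

*Proof.* Fix $d$, $p$, $\mathcal C$ and $n_0$. Let $\Lambda\ge1$ be the least number such that the conclusion holds with the bound $\Lambda^2\gamma L$ for all systems of length $n\le n_0$. It is finite, because $L\ge nE|\xi_1|^3\ge d^{3/2}n^{-1/2}$.

Given such a system, put $\varepsilon=\Lambda L$ and $\Gamma=\Lambda\gamma$. We shall obtain the bound $O(\Gamma L)$. This gives $\Lambda^2\lesssim\Lambda$ uniformly in $n_0$, and hence the lemma. We may assume $\varepsilon\le1$. By (2.1), using $f_{A,\varepsilon}$ for the upper bound and $f_{A^{-\varepsilon},\varepsilon}$ (zero if $A^{-\varepsilon}$ is empty) for the lower bound, it is enough to show that

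$$|Ef(Y_n)-Ef(Y_0+Z)|\lesssim\Gamma L\qquad\text{for every }f=f_{A,\varepsilon}.\tag{2.4}$$

*Shifted systems.* Let $n/2\le k\le n$. Let $(a,a')$ be independent of $\mathcal F_n$, with $Eaa^T,Ea'a'^T\le\lambda^2I_d$ and $\lambda\ge1$. We claim that

$$Y_k+(I_d+J_k)a+G_ka'\quad\text{is }O(\lambda^2\Gamma\varepsilon)\text{-close to}\quad Y_0+a+\sqrt{k/n}\,Z'.\tag{2.5}$$

Adjoin $(a,a')$ to $\mathcal F_0$, and multiply $\xi_l$ and $Y_l+(I_d+J_l)a+G_la'$, $l\le k$, by $\sqrt{n/k}$. This gives a system of length $k$ with the same $J_l,G_l$, and with $e_l$ replaced by

$$\sqrt{n/k}\,\{e_l+(J_l-J_{l-1})a+(G_l-G_{l-1})a'\}.$$

For a fixed matrix $M$, both $\|Ma\|_2$ and $\|Ma'\|_2$ are at most $\lambda|M|$. Also $|xy^T|_{\rm tr}=|x||y|$. Since $p,q\le2$, Minkowski's inequality shows that the quantities (2.3) for the new system are $O(\lambda^2L)$. Apply the definition of $\Lambda$, and remove $J_0a+G_0a'$ from the initial value by Lemma 1(i), at cost $O(\lambda L)$. This proves (2.5).

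We shall also use (2.5) with $a,a'$ built from $Z$ after reweighting its law. The weights are $|Z|$, $|u\cdot Z|$, and the positive and negative parts of $(u\cdot Z)^3-3u\cdot Z$, where $|u|=1$. After normalization, each of these laws has a second moment matrix $\lesssim I_d$.

*Interpolation.* Put

$$K_l=J_l+G_l,\qquad s_l^2=(n-l+1)/n,\qquad\Theta_l=Ef(Y_l+s_l(I_d+K_l)Z).$$

By Lemma 1(i),

$$|\Theta_0-Ef(Y_0+Z)|\lesssim E|K_0|+\sqrt d/n\lesssim L.$$

By (2.1) and (2.5) with the weight $|Z|$,

$$|\Theta_n-Ef(Y_n)|\lesssim\frac1{\varepsilon\sqrt n}\int_0^1E\big[|Z|\,1_{A^\varepsilon\setminus A}(Y_n+\vartheta s_n(I_d+K_n)Z)\big]d\vartheta\lesssim\Gamma\sqrt{d/n}\le\Gamma L.$$

Now fix $l\ge1$. Abbreviate $s=s_l$, $t=s\vee\varepsilon$, $y=Y_{l-1}$, $\xi=\xi_l$, $e=e_l$, $G=G_{l-1}$, and

$$Q_1=I_d+J_{l-1},\qquad Q_2=Q_1+G,\qquad H(\cdot)=H(\cdot,K_{l-1}).$$

With $\zeta=Z'/\sqrt n$ we have $\Theta_l=EH(y+Q_1\xi+e,K_l)$ and $\Theta_{l-1}=EH(y+Q_2\zeta)$. For fixed $x$, $0\le\vartheta\le1$ and $i=1,2$,

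$$E\omega(y+\vartheta Q_ix)^2\lesssim(1+|x|^2)\Gamma t.\tag{2.6}$$

This follows from (2.5) and Lemma 1(iv) if $l-1\ge n/2$. Otherwise $s^2>1/2$, and it is trivial.

By Lemma 1(ii), the first-order Taylor remainder in the increment $(e,K_l-K_{l-1})$ is $O(z\wedge z^2)=O(z^p)$, where $z=|e|/t+\kappa_l$. Thus

$$\Theta_l=E\big\{H(y+Q_1\xi)+\nabla H(y+Q_1\xi)\cdot e+\partial_KH(y+Q_1\xi)[K_l-K_{l-1}]\big\}+O(s^{-p}L/n).$$

The second and third terms would have mean zero if the derivatives were evaluated at $y$. In particular, the mean of the third is $O(t^{-1}E\kappa_l|\xi|)=O(s^{-1}L/n)$.

For the second term, let $r(x)=\nabla H(y+Q_1x)-\nabla H(y)-\nabla^2H(y)Q_1x$. Lemma 1(iii) gives

$$|r(x)|\lesssim t^{-2}|x|\Big(1\wedge\frac{|x|}s\Big)\Big(\omega(y)+\int_0^1\omega(y+\vartheta Q_1x)\,d\vartheta\Big).$$

Use $\omega^{p'}\le\omega^2$, $(1\wedge z)^{p'}\le z^{1/2}$, (2.6), and the independence of $\xi$ from $\mathcal F_{l-1}$. We get

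$$E|r(\xi)|^{p'}\lesssim t^{-2p'}\,\Gamma t\,s^{-1/2}E|\xi|^{p'+1/2}(1+|\xi|^2)\lesssim\Gamma s^{-2p'+1/2}L/n,$$

since $3\le p'+1/2\le5$. By Hölder's inequality,

$$E\nabla H(y+Q_1\xi)\cdot e=E\nabla^2H(y)[Q_1\xi,e]+O(\Gamma s^{-15/8}L/n).$$

Next expand $H(y+Q_1\xi)$ and $H(y+Q_2\zeta)$ about $y$. The linear terms have mean zero. Since the Hessian is symmetric, all the quadratic terms in $\Theta_l-\Theta_{l-1}$ add up to

$$\frac1nE\Big\langle\nabla^2H(y),\ \big(nE(e\xi^T\mid\mathcal F_{l-1})-G\big)Q_1^T-\tfrac12GG^T\Big\rangle.$$

By (2.3) and (2.6), this is $O(t^{-2}\|\omega(y)\|_{16}L/n)=O(\Gamma s^{-31/16}L/n)$.

For the cubic remainders we show that, for fixed $x\neq0$,

$$\big|E\nabla^3H(y+\vartheta Q_ix)[Q_ix,Q_ix,Q_ix]\big|\lesssim\Gamma(|x|^3+|x|^5)\big(1+\varepsilon^{1/2}t^{-3/2}s^{-1}\big).\tag{2.7}$$

This is trivial if $s^2>1/2$, so assume $l-1\ge n/2$. Changing the three directions from $Q_1x$ to $Q_2x$ costs

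$$O\big(|x|^3t^{-2}s^{-1}\|G\|_2\,\|\omega(y+\vartheta Q_1x)\|_2\big).$$

This is within (2.7), by (2.6) and $E|G|^2\le L\le\varepsilon$. So we may take the directions to be $Q_2x$. Put $u=x/|x|$ and $y'=y+\vartheta Q_ix+sQ_2Z$.

If $s<\varepsilon$, the expectation is

$$O\big(|x|^3\varepsilon^{-2}s^{-1}E|u\cdot Z|1_{A^\varepsilon\setminus A}(y')\big)=O\big(\Gamma(|x|^3+|x|^5)\varepsilon^{-1}s^{-1}\big)$$

by (2.5) and (2.1). If $s\ge\varepsilon$, it equals

$$|x|^3s^{-3}E\big[f(y')\{(u\cdot Z)^3-3u\cdot Z\}\big].$$

By (2.5), we may replace $y'$ here by $Y_0+\vartheta x+sZ+\sqrt{1-s^2}Z'$, with an error $O(\Gamma(|x|^3+|x|^5)\varepsilon s^{-3})$. The resulting expression is the third derivative of $b\mapsto Ef(Y_0+\vartheta x+b+Z)$ at $0$ in the direction $x$, which is $O(|x|^3)$. This proves (2.7).

For $r=3,5$ we have $E|\zeta|^r\lesssim(d/n)^{r/2}\le E|\xi|^r\le L/n$. Collecting the estimates,

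$$|\Theta_l-\Theta_{l-1}|\lesssim\frac{\Gamma L}n\Big(s_l^{-31/16}+\varepsilon^{1/2}(s_l\vee\varepsilon)^{-3/2}s_l^{-1}\Big).$$

The sum of the right-hand side over $l$ is at most

$$2\Gamma L\int_0^1\big(s^{-15/16}+\varepsilon^{1/2}(s\vee\varepsilon)^{-3/2}\big)ds\lesssim\Gamma L.$$

This proves (2.4). ∎

Let $E_i$ denote integration over $X_i$, and let $\partial_i=1-E_i$. For a statistic with values in a Euclidean space and Hoeffding decomposition $F=\sum_{|I|\le m}F_I$, write

$$[F]=\Big(\sum_IE|F_I|^p\Big)^{1/p}.$$

Note that $\sum_i[\partial_iF]^p\le m[F]^p$.

**Lemma 3.** *Let $\xi_i=\xi(X_i)$ have mean zero and covariance $I_d/n$, with $|\xi_i|\le3$ and $nE|\xi_1|^{p'}\lesssim\nu^{p'}$ for some $\nu\le\sqrt d$. Put $W=\sum\xi_i$ and $F^\sharp=\sum_j\partial_jF\otimes\xi_j$. Then*

$$\|F\|_p\lesssim[F],\qquad[F^\sharp]\lesssim(1+\nu)[F],\qquad\big\||F||W|\big\|_p\lesssim\sqrt d\,[F].$$

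*Proof.* For martingale differences $z_j$ in a Hilbert space, the von Bahr-Esseen inequality states that $E|\sum z_j|^p\lesssim\sum E|z_j|^p$. Group the components of a given order by their largest index, apply this inequality, and iterate. This gives the first bound.

For the second, write

$$F^\sharp=\sum_I\sum_{j\in I}\{\partial_j(F_I\otimes\xi_j)+E_j(F_I\otimes\xi_j)\}.$$

The first term in braces is canonical with index set $I$ and has $L^p$ norm at most $6\|F_I\|_p$. The second is canonical with index set $I\setminus\{j\}$ and has norm at most $\|\xi_1\|_{p'}\|F_I\|_p$. For a fixed $I'$,

$$\sum_{j\notin I'}\|\xi_1\|_{p'}\|F_{I'\cup\{j\}}\|_p\lesssim\nu\Big(\sum_{j\notin I'}E|F_{I'\cup\{j\}}|^p\Big)^{1/p}.$$

Summing $p$-th powers gives the second bound.

For the third, we use the standard decoupling by a uniformly random subset $S$ of $\{1,\dots,n\}$:

$$F\otimes W=F^\sharp+\sum_{k\le m}2^{k+1}E_S\Big(\sum_{I\subset S,\,|I|=k}F_I\Big)\otimes\Big(\sum_{j\notin S}\xi_j\Big).$$

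Given $S$, the two factors are independent. Their $L^p$ norms are $O([F])$ and at most $\sqrt d$. ∎

**Lemma 4.** *For every positive definite $\Sigma_0$ there is a smooth map $\mathcal K$ from symmetric matrices to matrices such that $\mathcal K(0)=0$, $|\mathcal K|\le1/16$, the first two derivatives of $\mathcal K$ are bounded by absolute constants, and*

$$\big(\Sigma_0^{1/2}(I_d+v)\Sigma_0^{1/2}\big)^{-1/2}\Sigma_0^{1/2}=I_d+\mathcal K(v)\qquad\text{for }|v|\le1/100.$$

*Proof.* We may take $\Sigma_0=\operatorname{diag}(\sigma_i^2)$. For symmetric $v$ define $(\mathcal Lv)_{ij}=\sigma_jv_{ij}/(\sigma_i+\sigma_j)$. Then $|\mathcal Lv|\le|v|$, $\mathcal Lv+(\mathcal Lv)^T=v$, and $\Sigma_0^{1/2}\mathcal Lv$ is symmetric.

For $|v|<1/8$, the map $M\mapsto\mathcal L(v-MM^T)$ is a contraction of $\{|M|\le1/4\}$ with constant $1/2$. Its fixed point $M(v)$ is smooth and vanishes at $0$. Implicit differentiation gives $|M'|\le2$ and $|M''|\le16$.

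We have $(I_d+M)(I_d+M)^T=I_d+v$. The matrices $\Sigma_0^{1/2}(I_d+\vartheta M)$, $0\le\vartheta\le1$, are symmetric and invertible, so they are all positive definite. Hence $\Sigma_0^{1/2}(I_d+M)$ is the positive root of $\Sigma_0^{1/2}(I_d+v)\Sigma_0^{1/2}$. To obtain $\mathcal K$, multiply $(I_d+M(v))^{-1}-I_d$ by a smooth radial cutoff equal to $1$ for $|v|\le1/100$ and to $0$ for $|v|\ge1/50$. ∎

**Proof of the Theorem.** Put

$$\beta=n^{-\delta/2}E|\Sigma^{-1/2}g|^{2+\delta},\qquad\rho=n^{-\delta/2}E|\Sigma^{-1/2}\varphi|^p,\qquad L=\beta+d^{3/2}\rho.$$

We may assume $L\le1/200$.

*Step 1. Reduction to a smooth statistic.* Let $\hat g=g\,1\{|\Sigma^{-1/2}g|\le\sqrt n\}$ and $\Sigma_0=\operatorname{Cov}\hat g$. The matrix $I_d-\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$ is nonnegative definite with trace at most $2\beta$, so $\Sigma/2\le\Sigma_0\le\Sigma$. Define

$$\xi_i=n^{-1/2}\Sigma_0^{-1/2}(\hat g(X_i)-E\hat g),\qquad\eta_i=\xi_i\xi_i^T-I_d/n,\qquad W=\sum\xi_i,\qquad V=\sum\eta_i,$$

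and $b=\sqrt n\,\Sigma_0^{-1/2}E\hat g$. Then $|\xi_i|\le3$, $|\eta_i|\le|\xi_i|^2+E|\xi_i|^2$, $|b|\le2\beta$, and

$$nE|\xi_1|^r\lesssim L\quad(2+\delta\le r\le8),\qquad d^{3/2}n^{-1/2}\lesssim L,\qquad\|W\|_{16}\lesssim\sqrt d.\tag{2.8}$$

The last bound is Rosenthal's inequality applied to each coordinate.

Put $\nu=(dL)^{1/(2p')}$. By the Cauchy-Schwarz inequality, $nE|\xi_1|^{p'}\lesssim nE|\xi_1|^{5/2}\lesssim(dL)^{1/2}=\nu^{p'}$, so Lemma 3 applies. From $\rho\le d^{-3/2}L$ and $4/3\le p\le5/3$ we get

$$\sqrt d\,\nu^2\rho^{1/p}\le L,\qquad\nu^p\rho\le(L/d)^{7/6},\qquad(1+\nu)^p\rho\lesssim L/d.\tag{2.9}$$

For $2\le k\le m$, let $D_k$ be the Hoeffding term of order $k$ of $N=\sqrt n\,\Sigma_0^{-1/2}(U_n-\theta)/m$. Put

$$D=\sum_{k\ge2}D_k,\qquad D^*=\sum_{k\ge2}\frac{n-1}{n-k}D_k,\qquad B_i=\partial_iD^*,\qquad C=(D^*)^\sharp=\sum_iB_i\xi_i^T,$$

and let $B$ be the matrix with columns $B_1,\dots,B_n$. The canonical kernels of $h$ of order $k\ge2$ are those of $\varphi$. Hence

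$$[D_k]^p\lesssim n^{p/2+k(1-p)}E|\Sigma^{-1/2}\varphi|^p\le\rho,$$

because $2-3p/2=-\delta/2$. By symmetry,

$$[D]^p+[D^*]^p+[B]^p+\Big[\sum_iB_i\Big]^p\lesssim\rho,\qquad[\partial_1D]^p+[B_1]^p+[\partial_1B]^p\lesssim\rho/n.\tag{2.10}$$

Suppose that $g(X_i)=\hat g(X_i)$ for all $i$. Then $N=W+D+b$. Since $\binom nk/\binom{n-1}k=n/(n-k)$, the vector $\sqrt n\,\Sigma_0^{-1/2}U^{(i)}/m$ equals $-\frac n{n-1}(\xi_i+B_i)$ plus a term not depending on $i$. As $U_n$ is the average of the $U^{(i)}$,

$$\frac{n-1}{nm^2}\,\Sigma_0^{-1/2}S_n^2\Sigma_0^{-1/2}=I_d+V+C+C^T+BB^T-uu^T,\qquad u=\frac{W+\sum B_i}{\sqrt n}.\tag{2.11}$$

In any Euclidean space, let $\chi$ be the projection onto the centered ball of radius $1/16$. It is $1$-Lipschitz. With $\mathcal K$ from Lemma 4, define

$$v=V+C+C^T+\chi(B)\chi(B)^T,\qquad J=\mathcal K(v),\qquad Y=W+D+J(W+\chi(D)).$$

The matrix $v_1=V+C+C^T$ is centered, since $E(B_i\mid X_i)=0$. Lemma 3 and (2.8)-(2.10) give $E|v_1|^p\lesssim L$; here we use $2p\ge2+\delta$. Moreover $|J-\mathcal K'(0)v_1|\lesssim|v_1|^p+|B|^p$. Therefore

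$$E|J|^p+|EJ|\lesssim L.\tag{2.12}$$

By Markov's inequality, outside an event of probability $O(L)$ we have $g(X_i)=\hat g(X_i)$ for all $i$, and

$$|D|,|B|\le\tfrac1{16},\qquad\Big|\sum B_i\Big|\le1,\qquad|v|\le\tfrac1{200},\qquad(1+|W|)^3\le nL.$$

For the last condition, note that $d^{3/2}/(nL)\lesssim n^{-1/2}\lesssim L$. When all these conditions hold, $|u|^2(1+|W|)\le L$. Then (2.11) and Lemma 4 give

$$\sqrt{n/(n-1)}\,T_n=(I_d+\mathcal K(v-uu^T))(W+D+b)=Y+O(L).$$

By Lemma 1(i), the scalar factor changes normal probabilities by $O(\sqrt d/n)$. In view of (2.1), it remains to show that $Y$ is $O(\gamma L)$-close to $Z$.

*Step 2. The effect of one observation.* Let $W^\circ,V^\circ,D^\circ,B^\circ$ be the images of $W,V,D,B$ under $E_1$, and put

$$C^\circ=\sum_{j\ne1}(E_1B_j)\xi_j^T=C-B_1^\sharp.$$

Define $v^\circ$ and $J^\circ$ from these as before. None of them involves $X_1$. The estimates of Step 1 give

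$$E|J^\circ|^p\lesssim L,\qquad E(|v^\circ-V^\circ|\wedge1)^2\lesssim(1+\nu)^p\rho\lesssim1/d.\tag{2.13}$$

Put $w=|\xi_1|+E|\xi_1|$. Call a random element $F$ *small* if

$$nE|F|^p\lesssim L\qquad\text{and}\qquad n\|E_1(w|F|)\|_q\lesssim L.$$

Smallness is preserved by addition, by domination and by $E_1$, hence also by $\partial_1$. By (2.8), $\eta_1$ is small. We claim that

$$|J^\circ||\partial_1D|,\qquad J-J^\circ,\qquad(J-J^\circ)W^\circ\qquad\text{are small.}\tag{2.14}$$

Write $\Omega=1+|W^\circ|$. Suppose that $\Xi\ge0$ does not involve $X_1$, that $\|\Xi\|_{2p'}\lesssim\nu$, and that $nE|F|^p\lesssim\rho$. Since $1/p+1/(2p')+1/16\le1/q$, Hölder's inequality gives

$$n\|E_1(w|F|)\,\Xi\,\Omega\|_q\lesssim n\|w\|_{p'}\|F\|_p\,\nu\sqrt d\lesssim\sqrt d\,\nu^2\rho^{1/p}\le L.\tag{2.15}$$

Taking $\Xi=|J^\circ|$ and $F=\partial_1D$ proves the first claim in (2.14).

Next,

$$|v-v^\circ-\eta_1|\lesssim r:=|B_1^\sharp|+|\chi(B^\circ)||\partial_1B|+(|\partial_1B|\wedge1)^2.$$

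We check that $r\Omega$ is small. Since $r\lesssim|B_1^\sharp|+|\partial_1B|$ and $\Omega\lesssim1+|W|$, Lemma 3 gives

$$nE(r\Omega)^p\lesssim d^{p/2}(1+\nu)^p\rho\lesssim L.$$

For the second condition, use

$$|B_1^\sharp|\le|\xi_1||B_1|+\Xi F,\qquad\Xi=\Big(\sum_{j\ne1}|\xi_j|^{p'}\Big)^{1/p'},\qquad F=\Big(\sum_{j\ne1}|\partial_jB_1|^p\Big)^{1/p}.$$

Here $E\Xi^{2p'}\le nE|\xi_1|^{2p'}+(nE|\xi_1|^{p'})^2\lesssim dL$ and $nEF^p\lesssim n[B_1]^p\lesssim\rho$. So (2.15) covers the term $\Xi F$. It also covers $|\chi(B^\circ)||\partial_1B|$, because $E|\chi(B^\circ)|^{2p'}\lesssim\rho$. The two remaining terms satisfy

$$n\|E_1(w|\xi_1||B_1|)\Omega\|_q\lesssim\sqrt d\,n\|w^2\|_{p'}\|B_1\|_p\lesssim\sqrt d\,L^{1/p'}\rho^{1/p}\le L,$$

$$n\|E_1(w(|\partial_1B|\wedge1)^2)\Omega\|_q\lesssim\sqrt d\,n\|w\|_3(E|\partial_1B|^p)^{2/3}\lesssim\sqrt d\,L^{1/3}\rho^{2/3}\le L.$$

Thus $r\Omega$ is small. Since $|J-J^\circ|\lesssim r+|\eta_1|$, the second claim in (2.14) follows.

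For the third, fix $X_1$ and put $\Psi(x)=\mathcal K(x+\eta_1)-\mathcal K(x)$. Then

$$(J-J^\circ)W^\circ=\Psi(v^\circ)W^\circ+O(r\Omega).$$

Both the supremum and the Lipschitz constant of $\Psi$ are $O(|\eta_1|)$. By Minkowski's inequality and the smallness of $\eta_1$, it suffices to prove that, conditionally on $X_1$,

$$\|\Psi(v^\circ)W^\circ\|_p\lesssim|\eta_1|.\tag{2.16}$$

By (2.13), replacing $v^\circ$ with $V^\circ$ costs

$$O\big(|\eta_1|\,\big\||v^\circ-V^\circ|\wedge1\big\|_2\|W^\circ\|_{10}\big)=O(|\eta_1|).$$

For distinct $j,k\ne1$, write $\Psi_j=\Psi(V^\circ-\eta_j)$ and $\Psi_{jk}=\Psi(V^\circ-\eta_j-\eta_k)$. By (2.8),

$$\Big\|\Psi(V^\circ)W^\circ-\sum_{j\ne1}\Psi_j\xi_j\Big\|_2\lesssim|\eta_1|\,\Big\|\sum_{j\ne1}|\eta_j||\xi_j|\Big\|_2\lesssim|\eta_1|.$$

Also $E|\Psi_j\xi_j|^2=E|\Psi_j|^2/n\lesssim|\eta_1|^2/n$. For $j\ne k$, integration over $X_j$ or $X_k$ shows that

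$$E(\Psi_j\xi_j\cdot\Psi_k\xi_k)=E\big((\Psi_j-\Psi_{jk})\xi_j\cdot(\Psi_k-\Psi_{jk})\xi_k\big)=O(|\eta_1|^2L^2/n^2).$$

Summing over $j$ and $k$ proves (2.16), and hence (2.14).

Now put $R_l=\partial_l\{J(W+\chi(D))\}-(E_lJ)\xi_l$. Then

$$R_1=\partial_1\big\{(J-J^\circ)(W^\circ+\xi_1+\chi(D))+J^\circ(\chi(D)-\chi(D^\circ))\big\}-\{E_1(J-J^\circ)\}\xi_1.$$

By (2.14), $R_1$ and $\partial_1J$ are small. By symmetry, the corresponding bounds hold for every index $l$. Furthermore, (2.10), (2.12) and (2.14) give

$$|EY|\le nE|J-J^\circ||\xi_1|+E|J|^2+E|\chi(D)|^2\lesssim L.\tag{2.17}$$

*Step 3. Application of Lemma 2.* Let $\mathcal F_l=\sigma(X_1,\dots,X_l)$ and $G^*=nE_n(D\xi_n^T)$. Let $Y_l$, $J_l$, $G_l$ be the conditional expectations of $Y$, $J$, $\chi(G^*)$ given $\mathcal F_l$. Since $Y_l-Y_{l-1}=E(\partial_lY\mid\mathcal F_l)$, we have

$$Y_l=Y_{l-1}+(I_d+J_{l-1})\xi_l+e_l,\qquad e_l=E(\partial_lD+R_l\mid\mathcal F_l).$$

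We show that all the quantities (2.3) are $O(L)$. The moments of $\xi_l$ are covered by (2.8), and $J_0$ by (2.12). Step 2, (2.10) and Jensen's inequality cover $nE|e_l|^p$ and both contributions of $|J_l-J_{l-1}|$.

The Hoeffding components of $G^*$ are $nE_n(D_{I\cup\{n\}}\xi_n^T)$ with $I\ne\emptyset$ and $n\notin I$. Hence $EG^*=0$ and

$$[G^*]\le n\|\xi_1\|_{p'}[\partial_nD]\lesssim\nu\rho^{1/p},\qquad E|G^*|^p\lesssim(L/d)^{7/6}.\tag{2.18}$$

It follows that $|G_0|\le E|G^*-\chi(G^*)|\lesssim E|G^*|^p\lesssim L$. Since $G^*$ is a symmetric function of $X_1,\dots,X_{n-1}$,

$$\|G_l-G_{l-1}\|_p\le2\|\partial_lG^*\|_p\lesssim\nu(\rho/n)^{1/p}.$$

By (2.9), this gives $nE|G_l-G_{l-1}|^p\lesssim L$ and

$$n\big\|E(|G_l-G_{l-1}||\xi_l|\mid\mathcal F_{l-1})\big\|_q\le n\|\xi_1\|_{p'}\|G_l-G_{l-1}\|_p\lesssim\nu^2\rho^{1/p}\le L.$$

Finally, the symmetry of $D$ yields $nE(\partial_lD\,\xi_l^T\mid\mathcal F_{l-1})=E(G^*\mid\mathcal F_{l-1})$. Therefore

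$$nE(e_l\xi_l^T\mid\mathcal F_{l-1})-G_{l-1}=E\big(nR_l\xi_l^T+G^*-\chi(G^*)\mid\mathcal F_{l-1}\big).$$

We have $|\cdot|_{\rm tr}\le\sqrt d\,|\cdot|$. Since $q\le p\le2q$, we also have $|G^*-\chi(G^*)|^q+|\chi(G^*)|^{2q}\lesssim|G^*|^p$. By (2.18), the last quantity in (2.3) is at most a constant times

$$n\|E_l(|R_l||\xi_l|)\|_q+\sqrt d\,(L/d)^{35/32}\lesssim L.$$

Lemma 2 now shows that $Y$ is $O(\gamma L)$-close to $EY+Z$. By (2.17) and Lemma 1(i), it is $O(\gamma L)$-close to $Z$. Together with Step 1, this proves (1.1). ∎

## References

[1] Arvesen, J. N. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* **40** 2076-2100.

[2] Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10** 411-420.

[3] Bentkus, V. (2003). On the dependence of the Berry-Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385-402.

[4] Bentkus, V., Jing, B.-Y. and Zhou, W. (2009). On normal approximations to U-statistics. *Ann. Probab.* **37** 2174-2199.

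[5] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** 672-688.

[6] Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry-Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

[7] Callaert, H. and Veraverbeke, N. (1981). The order of the normal approximation for a studentized U-statistic. *Ann. Statist.* **9** 194-200.

[8] Götze, F. (1987). Approximations for multivariate U-statistics. *J. Multivariate Anal.* **22** 212-229.

[9] Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

[10] Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* **118** 485-510.

[11] Leung, D., Shao, Q.-M. and Zhang, L. (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.

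[12] Lin, Z. (1997). The Berry-Esseen bound for Studentized U-statistics. Technical Report 97-19, Department of Statistics, Purdue University.

[13] Ling, Z. (2026). The multivariate Berry-Esseen theorem with an absolute constant. arXiv:2611.02195.

[14] Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry-Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

[15] Raič, M. (2019). A multivariate Berry-Esseen theorem with explicit constants. *Bernoulli* **25** 2824-2853.

[16] Wang, Q., Jing, B.-Y. and Zhao, L. (2000). The Berry-Esséen bound for Studentized statistics. *Ann. Probab.* **28** 511-535.

[17] Zhilova, M. (2026). Sharp and explicit Berry-Esseen inequalities over convex sets. arXiv:2611.13106.

[18] Third-moment $p$-Wasserstein bounds for self-normalized central limit theorems (2026). arXiv:2612.12753.
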